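# Which Preferences Can Rank-Dependent Coarsening Produce? The Case of Plackett-Luce Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-dependent coarsening reveals the items on a random set of positions of a latent ranking. Under the Plackett-Luce model, it biases pairwise win rates but preserves their majority direction. We ask which win rates it can produce. Mark $n$ items with distinct weights in a model whose weights lie in a fixed bounded range, and allow the number of unmarked items to grow. We show that every matrix of win rates in $(1/2,1)$ in favor of the heavier item is produced exactly by some coarsening if and only if the pairwise sums of the marked weights are distinct. For lists of any fixed length, and distinct subset sums, we determine all attainable conditional distributions. If the weights may be chosen freely, $O(n^5\varepsilon^{-1}\log(1/\varepsilon))$ items suffice for all win rates in $[1/2+\varepsilon,1-\varepsilon]$. Finally, we construct instances on which eleven standard aggregation methods invert almost all pairs of items in the large-sample limit.

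## 1. Introduction

Preference data often consist of fragments of rankings, and the fragment that gets reported may depend on positions: the top two, for example, or the best and the worst. Ahmadi Fahandar, Hüllermeier and Couso (2017), henceforth AHC, formalized this as *rank-dependent coarsening*. For Plackett-Luce (PL) rankings, they proved that the stronger of two items still wins more than half of their observed comparisons. They deduced that Copeland ranking and feedback arc set methods are consistent, and their experiments suggested the same for most other methods.

Related work also asks whether some particular structure survives selection. Azari Soufiani et al. (2014) and Zhao and Xia (2018) study which rank breakings yield consistent parameter estimates. Migali et al. (2026) learn the top items under positional censoring of ranking models with the complete consensus property. Pukdee et al. (2026) examine when best-of-$N$ selection produces Bradley-Terry-Luce (BTL) data.

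We ask for the whole range of the mechanism: *which preferences can be observed at all?* One might expect strong restrictions, because the coarsening cannot see the items and must treat all pairs by the same rule. We find that, with enough items in the background and generic weights, the restriction found by AHC is the only one. The reason is that a coarsening can address a set of items through the *sum of their weights*.

The question is in the spirit of McGarvey's (1953) theorem that every tournament is a majority relation. A recent relative is due to Wang (2026), who shows that any choice data can be rationalized if menus may depend arbitrarily on preferences. Here, the preference distribution is a prescribed PL model and the selection is blind to items.

We first treat lists of any length (Section 3) and then pairs (Section 4). Sections 5 and 6 draw consequences for rank aggregation. All proofs are in the supplementary material.

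## 2. Preliminaries and Notation

Items are identified with their indices in $[K]$, and $\pi(i)$ is the position of item $i$ in the ranking $\pi$. We use the standard representation of the PL model with weights $\theta_1,\dots,\theta_K$: draw independent exponential *clocks* $T_i$ with rates $\theta_i$, and sort them increasingly.

A rank-dependent coarsening is a distribution $\lambda$ on subsets of ranks. A subset is drawn independently of $\pi$, and the items on these ranks are reported in their order. Hence the list $\sigma=(i_1,\dots,i_m)$ is observed with probability
$$
q(\sigma)=\sum_{r_1<\dots<r_m}\lambda(\{r_1,\dots,r_m\})\;P\big(\pi(i_1)=r_1,\dots,\pi(i_m)=r_m\big). \tag{1}
$$
For a set $I$ of items, $q(I)$ is the sum of $q(\sigma)$ over the orderings of $I$, and $q'_I=q(\cdot)/q(I)$ is the conditional distribution on these orderings. For pairs, we write $q_{i,j}=q((i,j))$ and call $q'_{i,j}=q_{i,j}/(q_{i,j}+q_{j,i})$ the *win rate*. Rescaling $\lambda$ does not change $q'_I$, so we allow any nonzero nonnegative measure $\lambda$.

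## 3. General Setting and Problem

### 3.1 Attainable Profiles

Unless stated otherwise, we fix an infinite sequence of weights in an interval $[1,\kappa]$, and the model with $K\ge n$ items uses the first $K$ of them. The items $1,\dots,n$ are *marked* and satisfy $\theta_1>\dots>\theta_n$. The remaining weights are arbitrary. We fix a list length $2\le m\le n$ and put $\Sigma_I=\sum_{i\in I}\theta_i$.

**Definition 1:** A *profile* assigns to every $I\subseteq[n]$ of size $m$ a distribution $\rho_I$ on the orderings of $I$. It is *attainable with $K$ items* if a single coarsening $\lambda$, supported on sets of $m$ ranks, gives $q'_I=\rho_I$ for all these $I$.

Let $\mathcal U=\{u\in\mathbb R^m:0<u_1<\dots<u_m\}$. For $u\in\mathcal U$, define a vector $v_I(u)$, indexed by the orderings of $I$, by
$$
v_I(u)(i_1,\dots,i_m)=\prod_{c=1}^m\theta_{i_c}e^{-\theta_{i_c}u_c}.
$$
Let $\mathcal M_I$ be the set of probability vectors in the interior of the convex cone generated by the $v_I(u)$. It depends only on the weights of the items in $I$.

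**Lemma 2:** For every $K$ and every coarsening on sets of $m$ ranks, $q'_I\in\mathcal M_I$.

### 3.2 A Characterization

Lemma 2 constrains each subset separately. Our main result says that, generically, no constraint links different subsets.

**Theorem 3:** Suppose the sums $\Sigma_I$, for $I\subseteq[n]$ of size $m$, are distinct. The following are equivalent:

1. The profile $(\rho_I)$ is attainable for some $K$.
2. It is attainable for all sufficiently large $K$.
3. $\rho_I\in\mathcal M_I$ for every $I$.

Moreover, for any given $B$, the coarsenings in 2 can be chosen such that $q(I)\ge B\,q(J)$ whenever $\Sigma_I<\Sigma_J$.

The threshold on $K$ depends on the profile and on $B$. Different list lengths can be prescribed simultaneously by adding the corresponding coarsenings, since they do not interact in (1).

If only the head of each list is recorded, the answer is explicit. Let $\chi_I(i)$ be the probability that $i$ comes first, given that the list consists of $I$.

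**Corollary 4:** Under the assumption of Theorem 3, a family $(\chi_I)$ of probability vectors is attainable for some $K$, and then for all large $K$, if and only if $\chi_I(i)>\chi_I(j)>0$ for all $I$ and all $i<j$ in $I$.

## 4. Specific Setting: Pairwise Preferences

### 4.1 An Illustration

Simple coarsenings conceal this freedom. Under top-2 selection, the win rates are still of BTL form, with weights $1/\sum_{k\ne i}\theta_k$. Mixing two pairs of ranks already changes the picture. For $K=3$, $\theta=(20,10,1)$, $\lambda(\{1,2\})=5/6$ and $\lambda(\{2,3\})=1/6$, we get:

| $i,j$ | 1,2 | 2,1 | 1,3 | 3,1 | 2,3 | 3,2 |
|---|---|---|---|---|---|---|
| $42966\,q_{i,j}$ | 21154 | 11077 | 4300 | 880 | 4750 | 805 |

Thus $q'_{1,3}\approx0.830$ is smaller than $q'_{2,3}\approx0.855$. The best item does worse against item 3 than the second best does.

### 4.2 The Role of Weight Sums

Call a matrix $(\rho_{i,j})$ *order-preserving* if $1/2<\rho_{i,j}<1$ for all $i<j\le n$. By Lemma 3 of AHC, all attainable win rates have this form. The converse holds under an exact arithmetic condition.

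**Theorem 5:** Every order-preserving matrix is attainable for some $K$ if and only if the sums $\theta_i+\theta_j$, $1\le i<j\le n$, are distinct. If instead $\theta_i+\theta_l=\theta_j+\theta_k$ with $i<j<k<l\le n$, then for all $K$ and all pairwise coarsenings,
$$
\frac{q_{j,k}}{q_{k,j}}\le C(\kappa)\,\frac{q_{i,l}}{q_{l,i}}, \tag{2}
$$
where $C(\kappa)$ depends only on $\kappa$.

For example, marked weights $(8,4,2,1)$ can produce every order-preserving matrix, whereas $(4,3,2,1)$ cannot. For almost all marked weights, the set of attainable matrices depends on nothing but their order. It includes $\rho_{1,2}=\rho_{2,3}=0.9$, $\rho_{1,3}=0.6$, which are not the marginals of any distribution on rankings.

### 4.3 The Number of Items

Unmarked items are necessary, and many are needed if they are comparable in strength to the marked ones.

**Lemma 6:** (a) If $K=n\ge3$, some order-preserving matrix is attainable for no choice of weights. (b) If all weights lie in $[1,\kappa]$ and $q'_{i,i+1}\ge2/3$ for all $i<n$, then $(\kappa-1)(1+\log K)\ge(n-1)\log2$.

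If the unmarked items may be very light, polynomially many suffice.

**Theorem 7:** Let $n\ge2$ and $0<\varepsilon\le1/4$. There is a PL model with distinct weights on $K=O(n^5\varepsilon^{-1}\log(1/\varepsilon))$ items, depending only on $n$ and $\varepsilon$, with the following property. Every matrix with $1/2+\varepsilon\le\rho_{i,j}\le1-\varepsilon$ for $i<j\le n$ is attained exactly on its $n$ best items, by a coarsening supported on at most $n(n-1)$ pairs of ranks.

## 5. Rank Aggregation Methods

Let $c_{i,j}$ count the wins of $i$ over $j$ among $N$ observed pairs. Put $\hat p_{i,j}=c_{i,j}/(c_{i,j}+c_{j,i})$ and $\hat p_{i,i}=1/2$. Besides Copeland and the feedback arc set methods, AHC compare eleven methods. When no off-diagonal $\hat p_{i,j}$ equals $0$, $1/2$ or $1$, these sort the items by decreasing values of the following scores $x_i$.

- **BTL and HT** maximize $\prod_{i\ne j}\big(x_i/(x_i+x_j)\big)^{c_{i,j}}$. **BTL(R)** uses $\hat p_{i,j}$ in place of $c_{i,j}$.
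- **Borda, LS and Price** use $\sum_k\hat p_{i,k}$, $\ \sum_k\log(\hat p_{i,k}/\hat p_{k,i})$ and $-\sum_k1/\hat p_{i,k}$, respectively.
- **RC, MC3 and WU1** use a positive solution of $x_i\sum_k\hat p_{k,i}=\sum_k\hat p_{i,k}x_k$.
- **MC2** uses the stationary distribution of the chain that moves from $i$ to $k\neq i$ with probability proportional to $\hat p_{k,i}$.
- **WU2** minimizes $\sum_{i<k}(\hat p_{k,i}x_i-\hat p_{i,k}x_k)^2$ subject to $\sum_ix_i=K$.

## 6. Consistency

An acyclic majority relation does not by itself guarantee the success of such methods (Rajkumar and Agarwal, 2014). The hope was that coarsened PL data have additional structure. Theorem 3 shows how far this hope fails. We combine it with a comparison that is uniform in $K$. Put $b_i=\frac1K\sum_k(\hat p_{i,k}-\frac12)$.

**Lemma 8:** There are absolute constants $C,\delta_0>0$ with the following property. Let $K\ge4$ and $0<|\hat p_{i,j}-1/2|\le\delta\le\delta_0$ for all $i\ne j$. Then each of the nine methods other than BTL and HT ranks $i$ above $j$ whenever $b_i-b_j>C\delta^2$.

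**Theorem 9:** For every $\kappa>1$ and $\varepsilon>0$, there are $K$, distinct weights in $[1,\kappa]$ and a pairwise rank-dependent coarsening with the following property. Almost surely, for all large $N$, each of the eleven methods inverts at least $(1-\varepsilon)\binom K2$ pairs of the true ranking.

On the same data, Copeland and the feedback arc set methods eventually recover the true ranking (AHC, Theorems 5 and 6).

## 7. Summary and Conclusion

For generic weights and sufficiently many items, rank-dependent coarsening can prescribe the win rate of each marked pair separately, subject only to the majority direction. An analogous independence holds for longer lists. For pairs, coincidences among weight sums are the only obstruction.

These are worst-case statements. They use many items and very uneven coarsenings, and so do not conflict with the favorable experiments of AHC. They also prescribe conditional distributions only, not how often each subset appears. The optimal number of items in Theorem 7 remains open, as does the effect of coinciding sums for $m\ge3$.

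# Supplementary Material

## A. Proof of Lemma 2

Condition on the clocks of the items in $I$. For $u\in\mathcal U$ and a rank set $A=\{r_1<\dots<r_m\}$, let $\Phi_{I,A}(u)$ be the probability that, for every $c$, exactly $r_c-c$ clocks outside $I$ are below $u_c$. This function is positive and does not depend on the ordering of $I$. By (1),
$$
\big(q(\sigma)\big)_{\sigma\text{ ordering of }I}=\int_{\mathcal U}v_I(u)\sum_A\lambda(A)\Phi_{I,A}(u)\,du .
$$
If this vector were not interior to the cone, some nonzero linear functional would be nonpositive on it and nonnegative on all $v_I(u)$. By positivity and continuity, the functional would vanish on every $v_I(u)$. This is impossible, because the coordinates of $v_I(u)$ are distinct exponential functions of $u$ and hence linearly independent on $\mathcal U$. ∎

## B. Proof of Theorem 3

The implication $2\Rightarrow1$ is trivial, and $1\Rightarrow3$ is Lemma 2. For $3\Rightarrow2$, we use the following stability fact.

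**(S)** If $z$ is interior to the cone generated by finitely many vectors $w_k$, it remains so after a sufficiently small perturbation of the $w_k$.

Indeed, $z-t\sum_kw_k$ lies in the cone for small $t>0$, so $z$ is a combination of the $w_k$ with strictly positive coefficients. The $w_k$ contain a basis. Keep all other coefficients fixed and solve for those of the basis. They depend continuously on the perturbation and so stay positive.

We work with vectors that have one block for each $m$-subset $J\subseteq[n]$. Let $v(u)$ have the blocks $v_J(u)$.

**Step 1: separating the subsets.** By condition 3, each $\rho_I$ is interior to the cone generated by the $v_I(u)$ with $u$ in some finite set $U_I\subset\mathcal U$. For $L>0$ and $u\in U_I$, let $w^L_{I,u}$ have the blocks
$$
e^{-L(\Sigma_I-\Sigma_J)^2}\,v_J(u).
$$
Since the sums are distinct, $w^L_{I,u}$ converges, as $L\to\infty$, to the vector with $v_I(u)$ in block $I$ and zeros elsewhere. The vector $(\rho_J)_J$ is interior to the cone generated by these limits. By (S), it is interior to the cone generated by the $w^L_{I,u}$ for all large $L$.

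Fix $S>\max_I\Sigma_I$. We have $v_J(u+t\mathbf 1)=e^{-t\Sigma_J}v_J(u)$ and
$$
(S-\Sigma_J)^2-(\Sigma_I-\Sigma_J)^2=(S^2-\Sigma_I^2)-2(S-\Sigma_I)\Sigma_J .
$$
Multiplying each block $J$ by $e^{L(S-\Sigma_J)^2}$ therefore turns $w^L_{I,u}$ into a positive multiple of $v\big(u+2L(S-\Sigma_I)\mathbf 1\big)$, whose argument lies in $\mathcal U$. Consequently,
$$
z=\big(e^{L(S-\Sigma_J)^2}\rho_J\big)_J \tag{3}
$$
is interior to the cone generated by finitely many vectors $v(u)$. Fix such an $L$. By (S), we may replace each of these generators by $\int\psi(u')v(u')\,du'$, where $\psi$ is a continuous probability density supported in a small compact neighborhood of $u$ in $\mathcal U$.

**Step 2: ranks measure time.** This step is a law of large numbers, of the kind that underlies the permuton limit of Borga et al. (2025). Let
$$
F_K(t)=\frac1K\sum_{k\le K}\big(1-e^{-\theta_kt}\big),\qquad t_r=F_K^{-1}\Big(\frac r{K+1}\Big).
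$$
Given $T_i=t$, the rank $\pi(i)$ has mean $KF_K(t)+O(1)$ and variance at most $K$. Also $F_K'(t)\ge e^{-\kappa t}$ for every $K$. Hence $t_{\pi(i)}\to T_i$ in probability as $K\to\infty$.

Extend $\psi$ by zero outside $\mathcal U$, and give the rank set $\{r_1<\dots<r_m\}$ the mass $\psi(t_{r_1},\dots,t_{r_m})$. For this measure and marked items $i_1,\dots,i_m$, formula (1) gives
$$
q(i_1,\dots,i_m)=\mathbb E\,\psi(t_{\pi(i_1)},\dots,t_{\pi(i_m)})\ \longrightarrow\ \mathbb E\,\psi(T_{i_1},\dots,T_{i_m}).
$$
The limit is the corresponding coordinate of $\int\psi(u')v(u')\,du'$.

So each of the finitely many generators is a limit of vectors produced by measures on rank sets. By (S) and the linearity of (1), for all large $K$ some nonnegative combination of these measures produces $z$ exactly. By (3), it satisfies $q'_J=\rho_J$ for all $J$. Moreover,
$$
q(I)/q(J)=e^{L[(S-\Sigma_I)^2-(S-\Sigma_J)^2]},
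$$
which exceeds $B$ whenever $\Sigma_I<\Sigma_J$, provided $L$ was chosen large enough. ∎

## C. Proof of Corollary 4

Number the items of $I$ as $1,\dots,m$ by decreasing weight. Consider the linear map that sums a vector over the orderings with a given first item. Exchanging the first item of an ordering with a heavier one increases the entry of $v_I(u)$. Hence the image of every $v_I(u)$ lies in the cone
$$
D=\{\chi:\chi_1\ge\dots\ge\chi_m\ge0\}.
$$
Let $u_1,\dots,u_k\to0$ and $u_{k+1},\dots,u_m\to t$, and then let $t\to\infty$. The normalized image tends to the uniform distribution on the $k$ heaviest items. These $m$ distributions generate $D$, so the image of the cone has closure $D$.

A convex set and its closure have the same relative interior, and linear maps commute with relative interiors of convex sets (Rockafellar, 1970, Theorems 6.3 and 6.6). Thus $\mathcal M_I$ maps onto the probability vectors in the interior of $D$. Now apply Theorem 3. ∎

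## D. Proofs of Theorem 5 and Lemma 6

Fix items $i,j$ and ranks $r<s$. For $1\le t\le K-1$, let $W^{ij}_t$ be the total weight of the last $K-1-t$ items of $\pi$ after $i$ and $j$ have been deleted. The order of the remaining items follows their PL model. Dividing the two PL probabilities shows that, given this order, the event $\{\pi(i)=r,\pi(j)=s\}$ has probability $f_{i,j}(W^{ij})$, where
$$
f_{i,j}(W)=\frac{\theta_i}{W_r+\theta_i+\theta_j}\cdot\frac{\theta_j}{W_{s-1}+\theta_j}\prod_{t<r}\frac{W_t}{W_t+\theta_i+\theta_j}\prod_{t=r}^{s-2}\frac{W_t}{W_t+\theta_j}. \tag{4}
$$

**Theorem 5.** If the sums are distinct, the claim is Corollary 4 with $m=2$. Otherwise, two pairs with equal sums are disjoint and nested, so $\theta_i+\theta_l=\theta_j+\theta_k$ for some $i<j<k<l$. Put $\omega=\theta_j\theta_k/(\theta_i\theta_l)$. By (4),
$$
\frac{f_{j,k}(W)}{f_{i,l}(W)}=\omega\prod_{t=r}^{s-1}\frac{W_t+\theta_l}{W_t+\theta_k}\le\omega,\qquad
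\frac{f_{l,i}(W)}{f_{k,j}(W)}=\frac1\omega\prod_{t=r}^{s-1}\frac{W_t+\theta_j}{W_t+\theta_i}\le\frac1\omega .
$$

Next compare $W^{il}$ and $W^{jk}$ for the same $\pi$. The sets defining $W_t^{il}$ and $W_t^{jk}$ each arise from the last $K-1-t$ items of $\pi$ by at most two replacements. Hence $|W^{il}_t-W^{jk}_t|\le4\kappa$, and both numbers are at least $K-1-t$.

Passing from one sequence to the other changes each of the first two factors in (4) by a factor of at most $1+4\kappa$. It changes the logarithm of the $t$-th factor in the products by at most $8\kappa^2/(K-1-t)^2$. In total, (4) changes by a factor of at most
$$
C_0=(1+4\kappa)^2e^{8\kappa^2\pi^2/6}.
$$
Averaging over the ranking and over $\lambda$ gives $q_{j,k}\le C_0\,\omega\,q_{i,l}$ and $q_{l,i}\le C_0\,\omega^{-1}q_{k,j}$. This proves (2) with $C(\kappa)=C_0^2$. It excludes, for instance, $\rho_{i,l}=2/3$ together with $\rho_{j,k}$ sufficiently close to 1. ∎

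**Lemma 6.** For $\theta_i>\theta_j$, formula (4) gives
$$
\frac{f_{i,j}(W)}{f_{j,i}(W)}=\prod_{t=r}^{s-1}\Big(1+\frac{\theta_i-\theta_j}{W_t+\theta_j}\Big).
$$
Any uniform bounds on this ratio carry over to $q_{i,j}/q_{j,i}$.

(a) An order-preserving matrix forces $\theta_1>\dots>\theta_n$. For $K=n$, we obtain
$$
\frac{q_{1,n}}{q_{n,1}}\ge1+\frac{1-\theta_n/\theta_1}{n},\qquad \frac{q_{1,2}}{q_{2,1}}\le\Big(\frac{\theta_1}{\theta_n}\Big)^{n-1}.
$$
So $\rho_{1,2}=2/3$ is incompatible with $\rho_{1,n}$ sufficiently close to $1/2$.

(b) Here $W_t+\theta_j\ge K-t$. Therefore $\log2\le(\theta_i-\theta_{i+1})(1+\log K)$ for each $i<n$. Sum over $i$. ∎

## E. Proof of Theorem 7

**The weights.** For an odd prime $p$, the numbers $2pk+(k^2\bmod p)$, $0\le k<p$, have distinct pairwise sums (Erdős and Turán, 1941). Taking $n<p<2n$, we get integers $8n^2>g_1>\dots>g_n\ge0$ with distinct pairwise sums and gaps of at least $n$. Put
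$$
\gamma=\frac{\varepsilon}{8n^2},\quad \theta_i=1+\gamma g_i,\quad H=\Big\lceil\frac{16n}\varepsilon\log\frac4\varepsilon\Big\rceil,\quad \Lambda=\varepsilon H+\log\frac{20n^2}\varepsilon,\quad D=\Big\lceil\frac{6\Lambda}\gamma\Big\rceil .
$$
Let $K=n-2+\binom n2D+H$, which is of the claimed order. For now, give each of the $K-n$ unmarked items the weight $\eta$.

**One pair of ranks.** Let $r=n-2+a$ and $s=r+h\le K$, with $a\ge D$ and $h\ge1$. Put $Z=\eta^{s-n}(K-n)!/(K-s)!$. We claim that, for distinct marked items $i,j$ and small $\eta$,
$$
P(\pi(i)=r,\pi(j)=s)=Z\,\theta_i\theta_j(\theta_i+\theta_j)^{-a}\theta_j^{-h}(1+\zeta),\qquad|\zeta|<\varepsilon/20. \tag{5}
$$

Condition on $T_i=u$ and $T_j=u+w$. If a marked clock exceeds $u+w$, then more than $s-n$ unmarked clocks must lie below $u+w$. This case contributes $o(Z)$ as $\eta\to0$.

Otherwise, let $E$ be the set of marked clocks in $(u,u+w)$, and let $e=|E|\le h-1$. We need $a-1+e$ unmarked clocks in $(0,u)$ and $h-1-e$ in $(u,u+w)$. The multinomial probability of this event is asymptotic to, and bounded by,
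$$
Z\,\frac{u^{a-1+e}}{(a-1+e)!}\,\frac{w^{h-1-e}}{(h-1-e)!}.
$$
We integrate against the density $\theta_i\theta_j\exp(-\Sigma u-\theta_jw)$, where $\Sigma=\theta_i+\theta_j\le4$, and apply dominated convergence.

- For $E=\emptyset$, the requirement on the other marked clocks has probability between $1-n\exp(-u)$ and $1$. This gives the main term of (5), up to a relative error of at most $n(4/5)^a$.
- For $E\ne\emptyset$, the requirement has probability at most $\exp(-u)$. The contribution is at most $Z\theta_i\theta_j(\Sigma+1)^{-a-e}\theta_j^{-h+e}$, which is at most $(4/5)^a$ times the main term.

In the limit, the relative error is thus at most $2^n(4/5)^D\le\varepsilon/40$. Fix $\eta<1$ so small that (5) holds for all the finitely many choices of $i,j,a,h$. By continuity, (5) persists when the unmarked weights are perturbed slightly to make them distinct.

**Separating the pairs.** Number the marked pairs such that the logarithms $y_k$ of their weight sums decrease. Then $y_k-y_{k+1}\ge\gamma/3$. Choose $\beta_k$ such that consecutive lines $\ell_k(y)=\beta_k-kDy$ cross at $(y_k+y_{k+1})/2$. Since
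$$
\ell_{k+1}(y)-\ell_k(y)=D\Big(\frac{y_k+y_{k+1}}2-y\Big),
$$
we have $\ell_k(y_l)\le\ell_l(y_l)-\Lambda$ for all $k\ne l$.

For the $k$-th pair $i<j$ and $h\in\{1,H\}$, let $\lambda_{k,h}$ put the mass $\exp(\beta_k)/\big(Z(\theta_i^{-h}+\theta_j^{-h})\big)$ on the pair of ranks with parameters $a=kD$ and $h$. For $t\in[0,1]^{\binom n2}$, put
$$
\lambda(t)=\sum_k\big((1-t_k)\lambda_{k,1}+t_k\lambda_{k,H}\big).
$$

Now consider the $l$-th pair $i<j$. Divide $(q_{i,j},q_{j,i})$ by $\theta_i\theta_j\exp(\ell_l(y_l))$, which does not affect the win rate. By (5), $\lambda_{l,h}$ contributes $(w_h,1-w_h)$ with $w_h=\theta_i^h/(\theta_i^h+\theta_j^h)$, up to an $\ell_1$-error of $\varepsilon/20$. Each $\lambda_{k,h}$ with $k\ne l$ contributes a total mass of at most $2\exp(-\Lambda+\varepsilon H)=\varepsilon/(10n^2)$.

Under $\lambda(t)$, the total $\ell_1$-error is therefore at most $\varepsilon/10$. So $q'_{i,j}$ is within $\varepsilon/4$ of $(1-t_l)w_1+t_lw_H$.

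Since $\varepsilon/(16n)\le\log(\theta_i/\theta_j)\le\log(1+\varepsilon)$, we have $w_1\le1/2+\varepsilon/4$ and $w_H\ge1-\varepsilon/4$. Hence $q'_{i,j}-\rho_{i,j}$ is negative on the face $t_l=0$ and positive on the face $t_l=1$. By the Poincaré-Miranda theorem, a continuous map on a cube with these sign conditions in every coordinate has a zero. At that point, all win rates equal their targets. ∎

## F. Proof of Lemma 8

Write $X_{i,k}=\hat p_{i,k}-1/2$. All constants in the $O$-terms are absolute.

*Borda and BTL(R).* Borda sorts by $b_i$. So does BTL(R), as is well known: its likelihood equations read $\sum_k\hat p_{i,k}=\sum_kx_i/(x_i+x_k)$, and $y\mapsto\sum_ky/(y+x_k)$ is increasing.

*LS and Price.* After division by $K$, their scores are $4b_i+O(\delta^2)$ and $-2+4b_i+O(\delta^2)$.

*RC, MC3 and WU1.* Normalize the scores to have mean 1. Then
$$
x_i\big(\tfrac12-b_i\big)=\tfrac12+\frac1K\sum_kX_{i,k}x_k .
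$$
Positivity gives $x_i=1+O(\delta)$. Substituting this back gives $x_i=1+4b_i+O(\delta^2)$.

*MC2.* With $x_i$ as in the previous case, the stationary distribution is proportional to
$$
\frac{x_i}K\sum_{k\ne i}\hat p_{k,i}=\frac{K-1}{2K}+\Big(1-\frac2K\Big)b_i+O(\delta^2).
$$

*WU2.* The Lagrange condition says that $x_i\sum_k\hat p_{k,i}^2-\sum_k\hat p_{i,k}\hat p_{k,i}x_k$ does not depend on $i$. Since $\hat p_{i,k}\hat p_{k,i}=1/4-X_{i,k}^2$, there is a $\beta$ with
$$
x_i\big(\tfrac14-b_i\big)=\beta+O(\delta^2\|x\|_\infty)\quad\text{for all }i.
$$
For small $\delta$, this implies $\|x\|_\infty=O(|\beta|)$, and so $x_i=4\beta\big(1+4b_i+O(\delta^2)\big)$. The normalization forces $\beta>0$. In particular, adding the constraint $x\ge0$ would change nothing. ∎

## G. Proof of Theorem 9

Choose $n\ge\max(4,3/\varepsilon)$ and the marked weights
$$
\theta_n=1,\qquad\theta_i=1+\frac{\kappa-1}3\big(2+2^{-i}\big)\quad(i<n).
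$$
Their pairwise sums are distinct, and those involving $\theta_n$ are the smallest. Continue the sequence periodically and let $K$ be a multiple of $n$. The items then form $n$ groups of equal size. For a small $\delta>0$, prescribe
$$
\rho_{i,n}=\frac12+\frac{\delta i}n\quad(i<n),\qquad\rho_{i,j}=\frac12+\delta^2\quad(i<j<n).
$$
By Theorem 3 and Corollary 4, for large $K$ some coarsening attains these win rates and satisfies $q(\{i,j\})\le\delta^2q(\{k,n\})$ for all $i<j<n$ and $k<n$. By symmetry, any two items from different groups behave like the corresponding marked pair. Within a group, all win rates are $1/2$.

*BTL and HT.* With the positive table $q$ in place of the counts, the maximizer is unique up to scale and hence constant on groups. For $i<n$, the likelihood equation is
$$
\sum_{j\le n,\,j\ne i}q(\{i,j\})\Big(q'_{i,j}-\frac{x_i}{x_i+x_j}\Big)=0 .
$$
It follows that $|\rho_{i,n}-x_i/(x_i+x_n)|\le n\delta^2$. For $\delta<1/(2n^2)$, this gives $x_1<\dots<x_{n-1}$. The normalized maximizer depends continuously on a positive table, so these inequalities between groups hold for all tables near $q$.

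*The other nine methods.* Suppose $\hat p$ is entrywise within $\delta^2$ of the matrix of win rates and has no off-diagonal entry equal to $1/2$. Then every item in group $i<n$ has $b$-value $\delta i/n^2+O(\delta^2)$, with an absolute constant. Choose $\delta$ small compared with $1/n^2$. Lemma 8, applied with $2\delta$, shows that all nine methods rank group $j$ above group $i$ whenever $i<j<n$.

*Distinct weights.* Keep $K$ and $\lambda$ fixed. Perturb the weights within $[1,\kappa]$ so that they become distinct and the groups keep their order. For a sufficiently small perturbation, the table $q$ stays in the interior of the neighborhoods used above. No win rate now equals $1/2$ (AHC, Lemma 3). By the strong law of large numbers, both arguments apply to the empirical table for all large $N$, almost surely.

Each method then inverts every pair of items taken from two different groups among the first $n-1$. The fraction of such pairs is at least
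$$
\frac{(n-1)(n-2)}{n^2}\ge1-\frac3n\ge1-\varepsilon .\qquad∎
$$
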